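# Whom to Overhear: A Binomial Law for Free Feedback in a Triangular Two-Hop Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay that forwards only its own message spends nothing on feedback, yet sources that overhear it can still benefit. We study how large this benefit can be and how many listeners it takes. Our example is a $K$-user linear deterministic network with a triangular first hop of $n$ bit levels, orthogonal second-hop links of $f$ bits, and a fixed overhearing pattern. Without overhearing its sum capacity is at most $n$, even with unlimited feedback from each relay to its own source. If each relay may be overheard by at most $d$ sources, we prove that some pattern attains the cut-set bound $Kf$ if and only if
$$K\le\binom{\lfloor n/f\rfloor+d}{d+1}.$$
One listener per relay can therefore multiply the sum capacity by about $\sqrt{K/2}$ at no cost to the second hop, and $K-2$ listeners can multiply it by $K/2$. For every pattern in this network, we also determine within a factor of five the largest ratio $f/n$ at which $Kf$ is attained. The outer bounds allow arbitrary nonlinear codes and relay strategies.

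## I. Introduction

Feedback can increase the capacity of an interference channel by an unbounded number of bits [2]. For two users, this gain has been studied with rate-limited links [3], with different feedback topologies [4], and with feedback sent over a backward interference channel [5], [6]. For more users, global feedback can outperform local feedback [7], and feedback can help to align interference [8], [9].

Chen, Özgür and Diggavi [1] observed that a two-hop network supplies feedback by itself, since the sources can overhear the relays. They showed that this feedback is sometimes free. In their leading example, every second-hop bit carries data for its own destination, and the sum rate still rises from 4 to 6. They also showed that it matters which relay a source tunes to.

In the symmetric two-user model of [1], the effect is modest. When the backward links are no stronger than the second-hop links, their outer bound implies that overhearing raises the largest second-hop capacity that can be filled with data by a factor of at most $3/2$. We ask how far the effect goes with more users, and whom each source should overhear.

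We answer these questions for a network in which relay $k$ receives the sum of the signals of sources $1,\dots,k$. As in the three-frequency setup of [1], each relay transmits in its own band. We call the second hop *fully loaded* when the sum capacity equals $Kf$. A relay then has no positive rate to spare for anything except its own message.

Our main result is the exact threshold for full load with at most $d$ listeners per relay. For fixed $d$, overhearing raises the threshold by a factor of order $K^{d/(d+1)}$. With enough listeners the factor is $K/2$. No linear deterministic first hop with equal direct links allows a factor above $K$, so the example is extremal within a factor of two.

The results also give a design rule for this network. Listening to the $d$ nearest preceding relays raises the threshold by a factor of at most $d$. Listening to $d$ relays at geometrically increasing distances is optimal within a universal constant.

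The closest work on choosing a few cooperation links is [11], where each message is given in advance to a bounded number of transmitters. In [12], receivers pass decoded messages to one another over a backhaul. Under full load our sources have no backhaul, and can learn a bit of another user only after that user's relay has resolved it.

The recursion behind our optimal pattern is the binomial transform of Bentley and Saxe [13] (see also [14]). Similar counting appears in the partial-sums problem [15] and in checkpointing [16]. Vandermonde vectors of delays are used in ZigZag-decodable codes [17]. Our contribution is a causal alignment scheme and an information-theoretic converse which show that this combinatorial tradeoff governs overhearing exactly, together with a characterization of arbitrary patterns.

Section II gives the model and Section III states the results. Section IV explains the scheme through examples, and Section V proves the outer bounds. Section VI concludes, and the appendix completes the achievability proofs.

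## II. System model

There are $K\ge2$ sources $Sk$, relays $Rk$ and destinations $Dk$. We use the linear deterministic model of [10], with positive integers $n$ and $f$. At time $t$, source $k$ sends $X_k[t]\in\mathbb F_2^n$ and relay $k$ receives
$$Y_k[t]=X_1[t]\oplus\cdots\oplus X_k[t].\tag{1}$$
Relay $k$ sends $Z_k[t]\in\mathbb F_2^f$, which $Dk$ receives without interference.

An *overhearing pattern* is a list of sets $T_1,\dots,T_K\subseteq\{1,\dots,K\}$, fixed over time. The sources in $T_j$ are the *listeners* of relay $j$, and each of them also receives $Z_j[t]$. A source that overhears several relays receives their signals separately.

Write $Y_k^t=(Y_k[1],\dots,Y_k[t])$, and similarly for other signals. The messages $W_k$ are independent and uniform, with rates $R_k$ and block length $N$. The signal $Z_k[t]$ is an arbitrary function of $Y_k^{t-1}$. The signal $X_k[t]$ is an arbitrary function of $W_k$ and $(Z_j^{t-1}:k\in T_j)$. Destination $k$ must decode $W_k$ from $Z_k^N$ with vanishing error probability.

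The sum capacity $C_{\rm sum}$ is the supremum of the achievable values of $\sum_kR_k$. Since $R_k\le f$, we have $C_{\rm sum}\le Kf$. Intervals of users, such as $(a,b]$, contain only integers.

## III. Main results

We call a set of users $a_1<\dots<a_c$ a *chain* if
$$T_{a_i}\cap(a_{i+1},a_c]=\emptyset\qquad\text{for all }i<c.\tag{2}$$
Let $\omega$ be the largest size of a chain. Any two users form a chain, so $2\le\omega\le K$.

**Theorem 1 (Outer bound).** For every pattern,
$$C_{\rm sum}\le n+(K-\omega)f.$$
In particular, $C_{\rm sum}=Kf$ requires $f\le n/\omega$.

**Theorem 2 (Inner bound).** For every pattern, $C_{\rm sum}=Kf$ whenever $f\le n/(5\omega-4)$.

For the best pattern with a given number of listeners per relay, the threshold is exact. For integers $\ell\ge1$ and $d\ge0$, define
$$\Phi(\ell,d)=\binom{\ell+d}{d+1},\qquad \ell^*=\min\{\ell:\Phi(\ell,d)\ge K\}.$$
We have $\Phi(1,d)=1$ and $\Phi(\ell,0)=\ell$. For $\ell\ge2$ and $d\ge1$,
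$$\Phi(\ell,d)=\Phi(\ell,d-1)+\Phi(\ell-1,d).\tag{3}$$

**Theorem 3 (Exact threshold, $d$ listeners per relay).** There is a pattern with $|T_j|\le d$ for all $j$ and $C_{\rm sum}=Kf$ if and only if $f\le n/\ell^*$.

For fixed $d$ and large $K$, we have $\ell^*\sim((d+1)!\,K)^{1/(d+1)}$. Also, $\ell^*=2$ exactly when $d\ge K-2$. For $K=100$ and $d=0,1,2,3$, the values of $\ell^*$ are $100,14,8,6$.

One may instead limit the number of bands to which a source can tune. The case $d=1$ is the constraint considered in [1].

**Theorem 4 ($d$ bands per source).** Let $d\ge1$, and consider patterns in which each source overhears at most $d$ relays.

(a) For every such pattern, $C_{\rm sum}=Kf$ requires $f\le n/(\ell^*-1)$.

(b) If $d=1$, some such pattern has $C_{\rm sum}=Kf$ whenever $f\le n/\ell^*$.

(c) Let source $k$ overhear the relays $k-\lceil K^{s/(d+1)}\rceil$, $s=1,\dots,d$, that exist. Then $C_{\rm sum}=Kf$ whenever $f\le n/(30\ell^*)$.

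The schemes for Theorems 2–4 are linear and have zero error, and each relay only decodes and forwards its own message. Beyond the threshold, some second-hop capacity is lost. The next result gives the order of this loss in long networks.

**Theorem 5 (Loss beyond the threshold).** Let $d\ge1$ and $f\le n/2$. Let $C^*$ be the largest sum capacity among patterns with $|T_j|\le d$ for all $j$. Put
$$L=\Phi(\lceil2n/f\rceil,d),\qquad L'=\Phi(\lfloor n/f\rfloor-1,d-1)+1.$$
Then
$$\frac n{d+1}\Big\lfloor\frac KL\Big\rfloor\le Kf-C^*\le f\Big\lfloor\frac K{L'}\Big\rfloor .$$
Hence, for $K\ge L$, the lost fraction $1-C^*/(Kf)$ is $\Theta((f/n)^d)$, with constants depending only on $d$.

Two benchmarks show the size of these gains.

**Proposition 1.**

(a) Without overhearing, $C_{\rm sum}=\min\{n,Kf\}$. This remains true if each source $k$ is given $Y_k^{t-1}$ over a dedicated link.

(b) Replace (1) by any $K$-user linear deterministic interference channel with direct links of strength $n$ and arbitrary cross links. Then $C_{\rm sum}=Kf$ is attained without overhearing if $f\le n/K$, and is not attained with any pattern if $f>n$.

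At $n=\ell^*f$, overhearing thus multiplies the sum capacity of our network by $K/\ell^*$.

**Remark 1.** Suppose that each source $k$ overhears relays $k-1,\dots,k-d$. Users $1,d+1,2d+1,\dots$ then form a chain, so full load requires $f\le dn/K$.

**Remark 2.** Dedicated feedback behaves differently. Take the pattern of Remark 1 with $d=2$, and replace its links by dedicated links of capacity $f\le n/2$. Each source sends its data $u_k$ on $f$ levels, and relay $k$ feeds back $u_1\oplus\dots\oplus u_k$. From its two links, source $k$ learns $u_{k-1}$ and sends it on $f$ other levels. Relay $k$ receives $u_1\oplus\dots\oplus u_{k-1}$ there and recovers $u_k$.

On this pattern, dedicated feedback therefore gives full load up to $f=n/2$, while overhearing needs $f\le2n/K$. Running the same scheme at half rate, with half of each relay's bits used for feedback, achieves $Kf/2$ through overhearing. So the large separation between the two kinds of feedback concerns the threshold for full load, and their sum capacities here differ by a factor of at most two.

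## IV. Sketches of the achievability proof

### A. Three users and one overhearing link

Let $K=3$, $n=2$ and $f=1$, and let the only link be from $R1$ to $S3$. The three bit streams are $a,b,c$, taken to be zero at times $t\le0$. The sources send
$$\begin{aligned}
X_1[t]&=(a[t],\ a[t-2]),\\
X_2[t]&=(b[t],\ b[t-4]),\\
X_3[t]&=(c[t],\ c[t-8]\oplus a[t-2]\oplus a[t-4]).
\end{aligned}$$

*Relay 1* reads $a[t]$ from its upper level and forwards it at time $t+1$. Hence $S3$ can use this bit from time $t+2$ on, as required.

*Relay 2* adds its lower level at time $t$ to its upper level at time $t-2$. It obtains $b[t-2]\oplus b[t-4]$ and recovers $b$ recursively.

*Relay 3* receives $(s[t]\oplus c[t],\ s[t-4]\oplus c[t-8])$, where $s=a\oplus b$. Source 3 has changed the delay of $a$ from 2 to 4, which aligns $a$ with $b$. The relay adds its lower level at time $t$ to its upper level at time $t-4$, obtains $c[t-4]\oplus c[t-8]$, and recovers $c$.

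The sum rate is 3. Without the link from $R1$ to $S3$, the three users form a chain. Theorem 1 then limits the sum rate to 2, even if all eight other links are present.

### B. Labelings

In the general scheme, the stream of user $j$ reaches relay $k$ with a delay specified by a label $x(j,k)$. Streams with equal labels are aligned, and a listener of relay $j$ can change the label of stream $j$.

Formally, a *labeling* is an array of integers $x(j,k)$, $1\le j\le k\le K$, such that:

1. $x(j,j)=j$, and $j\le x(j,k)<k$ for $k>j$;
2. for $k>j$, we have $x(j,k)=x(j,k-1)$ unless $k\in T_j$.

Let $P_k(x)=\{x(j,k):j<k\}$ be the set of interfering labels at relay $k$.

**Claim 1.** Let $\ell$ be a positive integer. Suppose that a pattern admits labelings $x_1,\dots,x_M$, not necessarily distinct, with
$$\frac1M\sum_{s=1}^M|P_k(x_s)|\le\ell-1\quad\text{for every }k.$$
Then $C_{\rm sum}=Kf$ whenever $f\le n/\ell$.

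The proof is in Section VII-A.

### C. One band per source: Theorem 4(b)

Let $\ell=\ell^*$. It suffices to treat $K=\binom{\ell+1}2$, since a labeling restricts to any initial segment of users.

Split the users into consecutive groups of sizes $\ell,\ell-1,\dots,1$. The $i$th source of group $g+1$ overhears the $i$th relay of group $g$. It changes that user's label to the last index of group $g$.

At the $i$th relay of group $g+1$, the interfering labels are:

- the last indices of groups $1,\dots,g$;
- the $\ell-g-i$ other members of group $g$ that have not yet been relabeled;
- the $i-1$ earlier members of group $g+1$.

These are $\ell-1$ labels in total. A relay in the first group also sees at most $\ell-1$ labels. Claim 1 with $M=1$ proves Theorem 4(b). ∎

## V. Proof of the outer bound

### A. Proof of Theorem 1

We use a successive genie argument. As in the converse of [1], we also use the fact that a relay signal has little entropy beyond the message it delivers.

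**Claim 2.** Let $A=\{a_1<\dots<a_c\}$ be a chain. Let $J$ be the set of relays outside $A$ that have a listener in $(a_1,a_c]$. Every achievable rate tuple satisfies
$$\sum_{j\in A\cup J}(f-R_j)\ge cf-n.\tag{4}$$

*Proof.* Put $G=(W_{A^c},Z_J^N,Y_{a_c}^N)$, where $A^c$ is the complement of $A$. We first show, by downward induction on $i$, that
$$Y_{a_i}^N\text{ is a function of }(G,W_{a_{i+1}},\dots,W_{a_c}).\tag{5}$$
This is immediate for $i=c$. Let $i<c$. By the induction hypothesis, the variables on the right of (5) determine $Y_{a_l}^N$, and hence $Z_{a_l}^N$, for all $l>i$. By (1),
$$Y_{a_i}[t]=Y_{a_c}[t]\oplus\bigoplus_{h\in(a_i,a_c]}X_h[t].\tag{6}$$

Consider a source $h\in(a_i,a_c]$. Its message is among the given variables. It overhears no relay $a_l$ with $l<i$, because $h\in(a_{l+1},a_c]$ and $A$ is a chain. So every signal it overhears is already determined, except possibly $Z_{a_i}$.

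Since $Z_{a_i}^{t-1}$ is a function of $Y_{a_i}^{t-1}$, equation (6) determines $Y_{a_i}[t]$ from $Y_{a_i}^{t-1}$ and the given variables. Induction on $t$ proves (5).

Fano's inequality gives $H(W_j|Z_j^N)\le N\epsilon_N$ for all $j$, where $\epsilon_N\to0$. As $Z_j^N$ is a function of $Y_j^N$, (5) and the chain rule give $H(W_A|G)\le cN\epsilon_N$. Moreover,
$$H(Z_j^N|W_j)=H(Z_j^N)-I(W_j;Z_j^N)\le N(f-R_j+\epsilon_N).\tag{7}$$
Therefore
$$\begin{aligned}
N\sum_{a\in A}R_a&=H(W_A|W_{A^c})\\
&\le H(Y_{a_c}^N,Z_J^N|W_{A^c})+H(W_A|G)\\
&\le Nn+\sum_{j\in J}H(Z_j^N|W_j)+cN\epsilon_N\\
&\le Nn+N\sum_{j\in J}(f-R_j)+KN\epsilon_N .
\end{aligned}$$
The first line uses the independence of the messages, the third uses $J\subseteq A^c$, and the last uses (7). Dividing by $N$ and letting $N\to\infty$ gives (4). ∎

Every term $f-R_j$ is nonnegative. Applying (4) to a largest chain gives $Kf-\sum_jR_j\ge\omega f-n$, which is Theorem 1. ∎

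### B. The outer bounds in Theorems 3–5

We show that a pattern with few listeners has a long chain.

**Claim 3.** Let $\ell\ge1$ and $d\ge0$. Let $B$ be a set of users containing no chain of size $\ell+1$. If every $j\in B$ has at most $d$ listeners in $(j,\max B]$, then $|B|\le\Phi(\ell,d)$.

*Proof.* We use induction on $\ell+d$. If $\ell=1$, then $|B|\le1$, since any two users form a chain. If $d=0$, every subset of $B$ is a chain, so $|B|\le\ell$.

Let $\ell\ge2$ and $d\ge1$. If $B$ has no chain of size $\ell$, then $|B|\le\Phi(\ell-1,d)$ and we are done. Otherwise choose a chain $a_1<\dots<a_\ell$ in $B$ with $a_1$ as large as possible. The set $B\cap(a_1,K]$ has no chain of size $\ell$, so it has at most $\Phi(\ell-1,d)$ elements.

Now take $j\in B$ with $j<a_1$. Since $\{j,a_1,\dots,a_\ell\}$ is not a chain, $j$ has a listener in $(a_1,a_\ell]$. It therefore has at most $d-1$ listeners in $(j,a_1]$. The same bound holds trivially for $j=a_1$. By induction, $|B\cap[1,a_1]|\le\Phi(\ell,d-1)$. Adding the two bounds and using (3) proves the claim. ∎

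*Necessity in Theorem 3.* Claim 3, applied to all users, gives $K\le\Phi(\omega,d)$. Hence $\omega\ge\ell^*$, and Theorem 1 applies. ∎

*Theorem 4(a).* Let $B_r=\{j:|T_j|\le r\}$. By Claim 3, $|B_r|\le\Phi(\omega,r)$. The pattern has at most $dK$ links, so
$$dK\ge\sum_j|T_j|\ge\sum_{r=0}^d(K-|B_r|).$$
Thus
$$K\le\sum_{r=0}^d\binom{\omega+r}{r+1}=\Phi(\omega+1,d)-1.$$
Hence $\omega\ge\ell^*-1$, and Theorem 1 applies. ∎

*The lower bound on the loss in Theorem 5.* Let $c=\lceil2n/f\rceil$, and take $\lfloor K/L\rfloor$ disjoint intervals of $L$ users. Since $L>\Phi(c-1,d)$, each interval contains a chain of size $c$. For this chain, the right side of (4) is at least $n$.

A relay belongs to $A$ for at most one interval. It belongs to $J$ only for intervals that contain one of its at most $d$ listeners. Summing (4) over the intervals gives
$$(d+1)\sum_{j=1}^K(f-R_j)\ge n\lfloor K/L\rfloor.\qquad∎$$

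### C. Proof of Proposition 1

Time division in the first hop gives the achievability statements in both parts.

For (a), repeat the proof of Claim 2 with $A=\{1,\dots,K\}$ and $J=\emptyset$. A source $h>a_i$ now also uses $Y_h^{t-1}$, but the induction has already determined $Y_h^N$. Hence $\sum_kR_k\le n$.

For (b), let $V[t]$ be the contribution of $X_1[t]$ to $Y_1[t]$. It takes at most $2^n$ values. Suppose that $V^N$ and $(W_j,Z_j^N)_{j\ge2}$ are given. Then $Y_1^{t-1}$ determines $Z_1^{t-1}$, hence $X_2[t],\dots,X_K[t]$, and hence $Y_1[t]$. So the given variables determine $Y_1^N$. Fano's inequality and (7) yield
$$R_1\le n+\sum_{j\ge2}(f-R_j).$$
Thus $C_{\rm sum}\le n+(K-1)f$, which is less than $Kf$ when $f>n$. ∎

## VI. Conclusions

In the triangular network, overhearing can multiply the sum capacity by $K/2$ while the relays forward only their own data. A binomial coefficient gives the exact tradeoff between the full-load threshold and the number of listeners per relay. For an arbitrary pattern, the longest chain determines the threshold within a factor of five.

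These results concern a deterministic network with a fixed pattern, and the delay of our scheme is exponential in $K$. We have not treated Gaussian links, time-varying tuning or delay constraints.

## VII. Appendix: Achievability proof details

### A. The alignment scheme: proof of Claim 1

It suffices to treat $n=\ell$ and $f=1$. In general we run $f$ copies on disjoint bit levels.

Choose a field $\mathbb F$ of size $2^\kappa\ge M$, with $\kappa\ge1$, and distinct elements $\alpha_1,\dots,\alpha_M\in\mathbb F$. Group time into frames of $\kappa M$ channel uses. A frame carries $M\ell$ field symbols on the first hop and $M$ on each second-hop link. The addition in (1) is addition in $\mathbb F$.

Let $D$ denote a delay of one frame. User $j$ has $M$ data streams
$$u_{j,s}(D)=\sum_{b=1}^{N_0}u_{j,s}[b]D^b,\qquad s=1,\dots,M.$$
Define
$$\theta_{x,s}=\alpha_s+D^{2^x},\qquad v_s(x)=\big(1,\theta_{x,s},\dots,\theta_{x,s}^{M\ell-1}\big).$$

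*Encoding.* Source $k$ sends
$$X_k(D)=\sum_{s=1}^M\Big(v_s(k)u_{k,s}+\sum_{j<k}\big[v_s(x_s(j,k))-v_s(x_s(j,k-1))\big]u_{j,s}\Big).\tag{8}$$
We check below that it can do so. The brackets telescope in (1), giving
$$Y_k(D)=\sum_{s=1}^M\sum_{j\le k}v_s(x_s(j,k))\,u_{j,s}.\tag{9}$$

*Decoding.* Fix $k$ and $s$. Let $p(z)$ be the product of $z-\theta_{x,s'}$ over all pairs $(x,s')\ne(k,s)$ with $x\in P_k(x_{s'})\cup\{k\}$. By hypothesis, its degree is at most $M\ell-1$.

Write $p(z)=\sum_rp_r(D)z^r$, and let $Y_{k,r}$ be coordinate $r$ of $Y_k$, counted from zero. By (9),
$$\sum_rp_r(D)Y_{k,r}(D)=p(\theta_{k,s})\,u_{k,s}(D).\tag{10}$$
In $p(\theta_{k,s})$, each factor with $s'\ne s$ has the nonzero constant term $\alpha_s-\alpha_{s'}$. Each factor with $s'=s$ equals $D^{2^k}-D^{2^x}$ for some $x<k$. Hence $p(\theta_{k,s})=D^\sigma q(D)$, where $q(0)\ne0$ and
$$\sigma=\sum_{x\in P_k(x_s)}2^x\le2^k-2.$$

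The $p_r$ are polynomials and $1/q$ is a power series, so all of them are causal filters. By (10), relay $k$ can compute $u_{k,s}[b]$ by the end of frame $b+2^k-2$. It sends the $M$ symbols $u_{k,1}[b],\dots,u_{k,M}[b]$ in frame $b+2^k-1$.

*Causality.* A bracket in (8) vanishes unless $k\in T_j$. Both labels in the bracket are at least $j$, so both vectors are congruent to $(1,\alpha_s,\dots,\alpha_s^{M\ell-1})$ modulo $D^{2^j}$. The bracket is therefore divisible by $D^{2^j}$.

Consequently, source $k$ needs $u_{j,s}[b]$ no earlier than frame $b+2^j$, and it overhears this symbol in frame $b+2^j-1$. Induction on the frame index shows that every node can form its prescribed signal.

All data reach their destinations without error within $N_0+2^K-1$ frames, and transmission stops there. As $N_0\to\infty$, every rate tends to $1$. ∎

### B. The binomial pattern: sufficiency in Theorem 3

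The following recursion is that of [13], written in terms of labels.

**Claim 4.** On any number of users up to $\Phi(\ell,d)$, there is a pattern with $|T_j|\le d$ for all $j$ and a labeling with $|P_k|\le\ell-1$ for all $k$.

*Proof.* By restriction, it suffices to treat exactly $\Phi(\ell,d)$ users. If $\ell=1$ or $d=0$, use no links and set $x(j,k)=j$.

Otherwise let $K_1=\Phi(\ell,d-1)$. Use the construction for $(\ell,d-1)$ on the first $K_1$ users. By (3), $\Phi(\ell-1,d)$ users remain. On them use the construction for $(\ell-1,d)$, with indices and labels shifted by $K_1$.

Finally, let source $K_1+1$ overhear every relay $j<K_1$, and set $x(j,k)=K_1$ for $j\le K_1<k$. Each of the first $K_1$ relays gains at most one listener. Each later relay sees one additional label. Both bounds therefore hold. ∎

Claims 1 and 4, with $\ell=\ell^*$, complete the proof of Theorem 3.

### C. Arbitrary patterns: proof of Theorem 2

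**Claim 5.** For every pattern and every probability vector $\mu$ on the users, there is a labeling $x$ with
$$\sum_k\mu_k|P_k(x)|\le5(\omega-1).$$

*Proof.* There are finitely many labelings, so by continuity we may assume that all $\mu_k>0$.

*Pieces.* For each $j<K$, cut $(j,K]$ into consecutive runs. A run starts at $j+1$ and at every element of $T_j$ greater than $j+1$. A *piece* $Q=(j,h,g)$ consists of a user $j$ and one of its runs $[h,g)$. Its *window* is $[j,h)$.

Choosing a label from the window of each piece, and using it throughout the run, defines a labeling. In particular, the first run of user $j$ has window $\{j\}$.

We will use the following fact.

$(*)$ *Any family of pieces with pairwise disjoint windows, whose runs all contain a common user $k$, has at most $\omega-1$ members.*

To see this, order the pieces so that $j_1<h_1\le j_2<\dots\le j_c<h_c\le k$, and put $j_{c+1}=k$. User $j_i$ has no listener in $(h_i,k]$, and this interval contains $(j_{i+1},k]$. Hence $j_1,\dots,j_{c+1}$ form a chain.

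*Choice of labels.* Put $F(h)=\sum_{k<h}\mu_k$. For $Q=(j,h,g)$, let $\lambda_Q$ be the integer power of two with
$$\lambda_Q\le F(g)-F(h)<2\lambda_Q.$$
Process the pieces in order of nonincreasing $\lambda_Q$, breaking ties by nondecreasing $h$. When $Q'=(j',h',g')$ is reached, look for a previously *selected* piece $Q=(j,h,g)$ with
$$h-1\in[j',h')\quad\text{and}\quad F(g')\le F(h)+\tfrac52\lambda_Q.\tag{11}$$
If there is one, attach $Q'$ to it and give $Q'$ the label $h-1$. Otherwise select $Q'$, attach it to itself, and give it the label $h'-1$.

All pieces attached to a selected $Q$ have the same label. Their runs start at or after $h$ and satisfy the second condition in (11). The union of these runs thus has $\mu$-mass at most $\frac52\lambda_Q$. Therefore
$$\sum_k\mu_k|P_k(x)|\le\frac52\sum_{Q\text{ selected}}\lambda_Q.\tag{12}$$

*Bounding the sum.* Define the *core* of $Q$ to be the real interval
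$$[F(h)+\lambda_Q/2,\ F(h)+\lambda_Q)\subseteq[F(h),F(g))\subseteq[0,1).$$
We show that two selected pieces with intersecting cores have disjoint windows. Let $Q$ be selected before $Q'$, and write $\lambda=\lambda_Q$ and $\lambda'=\lambda_{Q'}\le\lambda$.

First, $h'\ge h$. If $\lambda'=\lambda$, this follows from the tie rule. Otherwise $\lambda'\le\lambda/2$. The intersection of the cores gives $F(h')+\lambda'>F(h)+\lambda/2$, so $F(h')>F(h)$.

Second, the intersection gives $F(h')+\lambda'/2<F(h)+\lambda$. Hence
$$F(g')<F(h')+2\lambda'<F(h)+\lambda+\tfrac32\lambda'\le F(h)+\tfrac52\lambda.$$
Since $Q'$ was selected, the first condition in (11) must fail. As $h-1<h'$, this means $h\le j'$, so the windows are disjoint.

If a point of $[F(k),F(k+1))$ lies in the core of a piece, then the run of that piece contains $k$. By $(*)$, each point of $[0,1)$ lies in at most $\omega-1$ cores of selected pieces. Integrating gives
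$$\sum_{Q\text{ selected}}\lambda_Q/2\le\omega-1.$$
Together with (12), this proves the claim. ∎

Consider the finite zero-sum game in which one player picks a labeling $x$, the other picks a relay $k$, and the first pays $|P_k(x)|$. By Claim 5 and the minimax theorem, some distribution on labelings satisfies $\mathbb E|P_k(x)|\le5(\omega-1)$ for every $k$.

These linear constraints have integer coefficients, so the distribution can be chosen rational. It is then uniform on a finite list of labelings. Claim 1 with $\ell=5\omega-4$ proves Theorem 2. ∎

### D. The geometric pattern: proof of Theorem 4(c)

Put $w=d+1$, $\rho=K^{1/w}>1$ and $m=\ell^*-1\ge1$. Then $K\le\binom{m+w}{w}$. We show that $\omega\le6m+1$.

Take a largest chain and let $r_i=a_\omega-a_i$. For $i<\omega$, choose $s\in\{0,\dots,d\}$ with $\rho^s\le r_i<\rho^{s+1}$. Then
$$r_{i+1}\le r_i-\rho^s<(1-1/\rho)\,r_i.\tag{13}$$
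For $s=0$, the first inequality holds because the $r_i$ are decreasing integers. For $s\ge1$, source $a_i+\lceil\rho^s\rceil\le a_\omega$ overhears relay $a_i$. By (2), its index is at most $a_{i+1}$, which gives the first inequality. The second follows from $r_i<\rho^{s+1}$.

*Case $w\le m$.* By (13), fewer than $\rho$ of the $r_i$ lie in each interval $[\rho^s,\rho^{s+1})$. The bound $\binom{m+w}{w}\le(e(m+w)/w)^w$ gives
$$\omega-1<w\rho\le e(m+w)<6m.$$

*Case $w>m$.* Here $K\le2^{m+w}<4^w$, so $\rho<4$. Let $p=1-\rho^{-1/2}\in(0,1/2)$. Then
$$1\ge\binom{m+w}{w}p^m(1-p)^w\ge p^m\sqrt K,$$
so $p^{2m}\le1/K$.

Also $1-1/\rho=p(2-p)$, and $p^2(2-p)^3\le27/32$ on $[0,1/2]$. Thus $(1-1/\rho)^3\le p$, and $(1-1/\rho)^{6m}\le1/K$. By (13),
$$1\le r_{\omega-1}<(1-1/\rho)^{\omega-2}K.$$
Hence $\omega-2<6m$.

In both cases $5\omega-4\le30m+1\le30\ell^*$, and Theorem 2 applies. ∎

### E. Spending a few relays on feedback: the upper bound on the loss in Theorem 5

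Let $\ell=\lfloor n/f\rfloor\ge2$. We run $f$ copies of the scheme of Section VII-A with $M=1$. The users whose indices are multiples of $L'$ send no data. We call them *idle* and ignore their labels.

The idle users divide the others into blocks of at most $\Phi(\ell-1,d-1)$ users. Inside each block, use the shifted construction of Claim 4 for $(\ell-1,d-1)$. At each idle position $k$, change the labels of all earlier active users to $k-1$. They keep this label until the next idle position.

An active relay sees at most $\ell-2$ interfering labels from its own block and one from all earlier blocks. It therefore decodes as in Section VII-A. It remains to check that an idle source $k$ can form (8).

For the block just before $k$, let source $k$ overhear all of its relays. Each of these relays then has at most $d$ listeners, and the causality argument of Section VII-A applies unchanged.

If $k'=k-L'>0$, all active users before $k'$ have the common label $k'-1$ at position $k-1$. Their total contribution to (8) is
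$$\big[v_1(k-1)-v_1(k'-1)\big]\sum_{j<k'}u_{j,1}.\tag{14}$$
By (9), the sum in (14) is coordinate zero of $Y_{k'}$. The idle relay $k'$ forwards this coordinate one frame later, with source $k$ as its only listener. Source $k$ can thus use it with a delay of two frames. This suffices, because $k'\ge2$ makes the bracket in (14) divisible by $D^2$.

Every active user achieves rate $f$, so $C^*\ge f(K-\lfloor K/L'\rfloor)$.

Finally, for fixed $d$ and $n/f\ge2$, we have $L=\Theta((n/f)^{d+1})$ and $L'=\Theta((n/f)^d)$. For $K\ge L$, we also have $\lfloor K/L\rfloor\ge K/(2L)$. Dividing both bounds of Theorem 5 by $Kf$ gives the stated order. ∎
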